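\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}
\title{A Square-Root Law, up to Logarithms, for the Sensing Range in Isotropic Collision Avoidance with Measurement Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many agents a distributed controller can keep collision-free with a given sensor. We consider $N$ single integrators in the obstacle-free plane, subject to bounded disturbances. They start out of each other's sensing range $r$, must stay a distance $d_a$ apart, and measure relative positions with a worst-case error $\eta\le\min\{d_a,r-d_a\}$. Controllers are required to be deterministic, anonymous and rotation-equivariant, as the half-spring controller is. We show that the critical number of agents is $N_c=r(r-d_a)/(\eta d_a)$, up to logarithms. If $N\ge 8N_c$, then no such controller is safe, whatever its gain, speed or memory. If $N\log^4(2N)\le cN_c$, with $c$ an absolute constant, then an explicit memoryless controller, whose speed may grow with $N$, is safe. For fixed $\eta$ and $d_a$, the least sufficient range is therefore $\sqrt{N\eta d_a}$ up to a factor $O(\log^2N)$. When $r/d_a$ is bounded, no logarithm is lost, and a speed of twice the disturbance bound suffices. The long-range controller weights pairwise repulsions by the exponential of a distance kernel matrix, and its safety is certified by a spectral barrier together with barriers on subsets of agents.
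\end{abstract}

\section{Introduction}

Local repulsion is a standard means of avoiding collisions in multi-agent systems. It appears in potential functions \cite{Khatib}, decentralized navigation functions \cite{DK}, and barrier certificates \cite{WAE}. A particularly simple instance, the half-spring controller, has been flown on drone swarms \cite{Viragh,Vasarhelyi}.

Wang, Liu and Jiang \cite{WLJ} recently proved robust safety of the half-spring controller, using input-to-state safety estimates and a small-gain theorem. Their result covers obstacles and every collision-free initial state. It assumes exact measurements and an interaction range of more than $N$ times the safety distance $d_a$, where $N$ is the number of agents. A given sensor is thus certified only for swarms of limited size. One may ask whether such a limit is unavoidable, and how large it is for the best controller that uses the same information as the half-spring.

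We answer this question for planar single integrators without obstacles that start out of each other's range. The sensor has range $r$ and error $\eta\le\min\{d_a,r-d_a\}$. The controller is deterministic, does not distinguish between neighbors, and commutes with rotations. Our main result is that the largest safe swarm has
\begin{equation}\label{eq:Nc}
N_c=\frac{r(r-d_a)}{\eta\,d_a}
\end{equation}
agents, up to a polylogarithmic factor in general and up to a constant factor when $r/d_a$ is bounded. The size of the disturbances does not enter, provided that it is positive and the control speed may be chosen freely. In particular, for fixed $\eta$ and $d_a$, the range must grow like $\sqrt N$, and a range of order $\sqrt N\log^2N$ suffices, even if the measurement error equals the safety distance.

Sensing errors were treated for a pair of vehicles in \cite{RSS} and for unicycles in a stochastic setting in \cite{GHP}. The recent predictive scheme \cite{SS} guarantees safety with a finite range, but for exact models without disturbances. Limitations of relative sensing are known for networks with a fixed neighbor structure: see \cite{Bamieh} for linear feedback on lattices, \cite{FL,LLW} for clock synchronization, and, closest to our negative result, Farnam and Sarlette \cite{FS}, who rule out string stability of sampled double-integrator chains for all homogeneous local controllers. Their argument rests on the finite speed at which information travels, whereas ours rests on symmetry. We know of no earlier work that gives nearly matching necessary and sufficient conditions relating swarm size, range and accuracy in collision avoidance.

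For necessity, we compress a chain in such a way that every agent always appears to sit at a center of symmetry. This is in the tradition of symmetry arguments for anonymous networks and robots \cite{Angluin,SY}. Sufficiency is harder, since the neighbor structure is arbitrary and changes with time. A bound on the total half-spring energy does not prevent that energy from concentrating in one place. We replace it by the trace of the exponential of a distance kernel matrix, a quantity familiar from network science \cite{EH}, which bounds the density everywhere. Its normalized gradient is a sum of repulsions with slowly varying weights. This allows us to extend the pairwise estimate of \cite{WLJ} to subsets of agents, with $N$ replaced by the local density.

Section \ref{sec:pre} collects two lemmas, and Section \ref{sec:mot} revisits the half-spring controller. The main result is stated in Section \ref{sec:main} and proved in Section \ref{sec:proof}. Section \ref{sec:app} treats exact sensing and communication, and Section \ref{sec:con} concludes. Two supporting proofs are in the appendices.

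\section{Preliminaries}\label{sec:pre}

\subsection{Notations}

We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, $\|\cdot\|$ for the spectral norm, and $x_+=\max\{x,0\}$. Throughout, $N\ge2$ and
\[
\Lambda=\log(2N)>1 .
\]
The letter $C$ denotes positive absolute constants that may change from line to line. For distinct points $p_1,\ldots,p_N\in\mathbb R^2$, collected in $p\in\mathbb R^{2N}$, let $d_{ij}=|p_i-p_j|$, $\nu_{ij}=(p_i-p_j)/d_{ij}$ for $i\ne j$, and $\nu_{ii}=0$. We use the elementary inequality
\begin{equation}\label{eq:unit}
\big|x/|x|-y/|y|\big|\le 2|x-y|/|x|,\qquad x,y\ne0 .
\end{equation}

\subsection{Robust Invariance and Repulsive Forces}

The first lemma is a standard barrier argument.

\begin{lemma}\label{lem:inv}
Consider $\dot p=f(p,z)$, where $f$ is continuous on $\mathcal D\times Z$, $\mathcal D\subseteq\mathbb R^{2N}$ is open, $Z$ is compact, and $z:\mathbb R_+\to Z$ is measurable. Let $\mathcal H$ be a finite family of $C^1$ functions on $\mathcal D$ such that $\Omega=\{p\in\mathcal D:h(p)\ge0\ \forall h\in\mathcal H\}$ is closed in $\mathbb R^{2N}$. If $\nabla h(p)^Tf(p,z)>0$ whenever $h\in\mathcal H$, $p\in\Omega$, $h(p)=0$ and $z\in Z$, then every solution that starts in $\Omega$ stays in $\Omega$.
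\end{lemma}

\begin{proof}
By continuity and compactness, each point of $\Omega$ has a neighborhood in which every $h\in\mathcal H$ is either positive or increasing along solutions. Since $\Omega$ is closed, there is no first exit time.
\end{proof}

The second lemma says that repulsive forces cannot cancel at all agents simultaneously. Its proof is a particle version of the interaction Morawetz computation \cite{CKSTT}. For $i\neq j$, define
\[
b_{ijl}=\nu_{ij}^T(\nu_{il}-\nu_{jl}).
\]

\begin{lemma}\label{lem:force}
Let $S\subseteq\{1,\ldots,N\}$ and $|S|=n\ge2$. Then $b_{ijl}\ge0$ for all $i\ne j$ and all $l$, and
\begin{equation}\label{eq:triple}
\sum_{\{i,j\}\subseteq S}\ \sum_{l\in S}b_{ijl}\ge \frac{n^3}{4}.
\end{equation}
Moreover, if $F_i=\sum_{j=1}^N\phi_{ij}\nu_{ij}$ with $\phi_{ij}=\phi_{ji}\ge0$, then
\begin{equation}\label{eq:force}
\sum_{i=1}^N|F_i|\ge\frac{n^2}{4}\min_{i,j\in S,\,i\ne j}\phi_{ij}.
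\end{equation}
\end{lemma}

\begin{proof}
We have $b_{iji}=b_{ijj}=1$. For distinct $i,j,l$, the number $b_{ijl}$ is the sum of the cosines of the angles at $p_i$ and $p_j$ in the possibly degenerate triangle $p_ip_jp_l$, so it is nonnegative. The cosines of the three angles of a triangle add up to at least $1$. Hence the sum in \eqref{eq:triple} is at least $2\binom n2+2\binom n3=n(n^2-1)/3\ge n^3/4$. With $\zeta_i=n^{-1}\sum_{l\in S}\nu_{il}$, we have $|\zeta_i|\le1$ and
\[
\sum_i|F_i|\ge\sum_iF_i^T\zeta_i=\frac1n\sum_{i<j}\phi_{ij}\sum_{l\in S}b_{ijl}.
\]
Discarding the pairs not contained in $S$ gives \eqref{eq:force}.
\end{proof}

\section{A Motivational Example: The Range of the Half-Spring Controller}\label{sec:mot}

Consider the agents
\begin{equation}\label{eq:sys}
\dot p_i=u_i+w_i,\quad |w_i(t)|\le\bar w,\quad i=1,\ldots,N,
\end{equation}
where $p_i\in\mathbb R^2$ and $\bar w>0$. The measurable signal $w_i$ collects the command velocity and the external disturbance. The safe set is $\mathcal D_s=\{p:d_{ij}\ge d_a\ \forall i\ne j\}$, with $d_a>0$. Without obstacles, the half-spring controller of range $r>d_a$ and gain $k_s>0$ is
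\begin{equation}\label{eq:hs}
u_i=k_s\sum_{j\ne i}(r-d_{ij})_+\nu_{ij}.
\end{equation}

\begin{proposition}\label{prop:hs}
Suppose that measurements are exact.
\begin{enumerate}
\item[(a)] If $k_s(2r-Nd_a)>2\bar w$, then \eqref{eq:hs} renders $\mathcal D_s$ forward invariant for all admissible $w$.
\item[(b)] Let every agent apply the same function to the set of relative positions of the agents at distance less than $r$, and let the resulting feedback be continuous in $p$. If $N\ge2\lceil r/d_a\rceil$, then $\mathcal D_s$ fails to be forward invariant for some admissible $w$.
\end{enumerate}
\end{proposition}

Part (a) is the obstacle-free case of the estimate in \cite[Appendix C]{WLJ}. Both parts are proved in Appendix \ref{app:hs}. For invariance of the whole set $\mathcal D_s$, a range linear in $N$ is therefore unavoidable, and the half-spring is optimal to within two agents.

The obstruction in (b), however, is an initial state in which the agents already touch. It says nothing about a swarm that starts well separated and is pushed together later. For such a swarm, the controller has to detect the compression in time, and the accuracy of the sensor matters as well as its range.

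\section{System Description and Main Result}\label{sec:main}

\subsection{System Description}

For $j\ne i$, let
\begin{equation}\label{eq:meas}
y_{ij}=p_j-p_i+\varepsilon_{ij},\qquad|\varepsilon_{ij}(t)|\le\eta,
\end{equation}
where the errors $\varepsilon_{ij}$ are measurable and otherwise arbitrary. The sensor of agent $i$ reports the unlabeled multiset
\[
Y_i=\{y_{ij}:j\ne i,\ |y_{ij}|<r\},
\]
which we call its view.

\begin{assumption}\label{ass}
$0<\eta\le\min\{d_a,r-d_a\}$.
\end{assumption}

This assumption implies $2\eta\le r$ and $N_c>1$.

\begin{definition}
An \emph{isotropic controller} is a deterministic law $u_i(t)=\kappa(t,Y_i|_{[0,t]})$ such that $\kappa(t,RY)=R\kappa(t,Y)$ for every rotation $R$ and every history of views $Y$. The law may depend on $N,r,d_a,\eta$ and $\bar w$. It is \emph{regular} if $u_i$ is a bounded, globally Lipschitz function of the current values $(y_{ij})_{j\ne i}$ alone.
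\end{definition}

\begin{definition}
A controller is \emph{safe} if, for all admissible $w$ and $\varepsilon$, every Carath\'eodory solution with $\min_{i\ne j}d_{ij}(0)\ge r$ stays in $\mathcal D_s$ as long as it is defined.
\end{definition}

The controller \eqref{eq:hs} is isotropic. Under any isotropic controller, an agent that has seen nobody applies $u_i=0$. Under a regular controller, solutions are unique and exist for all $t\geq0$.

\subsection{Main Results}

\begin{theorem}\label{thm}
There are absolute constants $c,C>0$ such that the following hold for system \eqref{eq:sys}, \eqref{eq:meas} under Assumption \ref{ass}, with $N_c$ defined in \eqref{eq:Nc}.
\begin{enumerate}
\item[(i)] If $N\ge8N_c$, then no isotropic controller is safe.
\item[(ii)] If $N\le c(r-d_a)/\eta$, then there is a safe regular isotropic controller with $|u_i|\le2\bar w$.
\item[(iii)] If $N\log^4(2N)\le cN_c$, then there is a safe regular isotropic controller. It satisfies $|u_i|\le C\bar w\sqrt{Nd_a/\eta}$ along all solutions with $\min_{i\ne j}d_{ij}(0)\ge r$.
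\end{enumerate}
\end{theorem}

Since $(r-d_a)/\eta=N_cd_a/r$, parts (i) and (ii) match up to a constant factor when $r/d_a$ is bounded. Since $N_c<r^2/(\eta d_a)$, and $N_c\ge r^2/(2\eta d_a)$ for $r\ge2d_a$, parts (i) and (iii) give the following square-root law.

\begin{corollary}\label{cor}
Under Assumption \ref{ass}, a safe isotropic controller exists only if $r>\sqrt{N\eta d_a/8}$, and one exists whenever
\[
r\ge C\big(d_a+\sqrt{N\eta d_a}\,\log^2(2N)\big).
\]
\end{corollary}

\begin{remark}
For fixed $\eta$ and $d_a$, Corollary \ref{cor} lowers the range from the order $N$ in \cite[Theorem 3]{WLJ} to the order $\sqrt N\log^2N$, and it tolerates measurement errors. Unlike that theorem, it does not treat obstacles, and it does not cover all initial states in $\mathcal D_s$. By Proposition \ref{prop:hs}(b), some restriction on the initial state is necessary.
\end{remark}

\begin{remark}
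The proof of (i) uses isotropy in an essential way. We claim no impossibility for agents that break the symmetry by means of a reference direction, identities or random choices.
\end{remark}

\section{Proof of the Main Result}\label{sec:proof}

We prove (i) in Section \ref{sub:chain} and (ii) in Section \ref{sub:short}. The remaining subsections construct and analyze the controller for (iii).

\subsection{A Compression to Which No Agent Can React}\label{sub:chain}

Let $\alpha=\eta/(2r^2)\le1/(4r)$, $J=\lfloor2N_c\rfloor$, and $\theta^*=1/r+\alpha(J+1)$. Then $\theta^*>1/r+2\alpha N_c=1/d_a$. For $\theta\in[1/r,\theta^*]$ and $j\in\mathbb Z$, define gaps $g_j$ and points $x_j$ by
\[
\frac1{g_j}=\max\Big\{\frac1r,\ \theta-\alpha|j|\Big\},\quad x_0=0,\quad x_{j+1}=x_j+g_j .
\]
All gaps equal $r$ at $\theta=1/r$, and $g_0<d_a$ at $\theta=\theta^*$. Moreover, $g_j=r$ whenever $|j|>J$. Since $N\ge8N_c\ge2J+4$, we may label the agents by consecutive integers that include $-J-1,\ldots,J+2$. Put $p_j=[x_j,0]^T$.

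For $i\in\mathbb Z$ and $q\ge1$, let $L_+=x_{i+q}-x_i$ and $L_-=x_i-x_{i-q}$. We claim that
\begin{equation}\label{eq:sym}
\min\{L_+,L_-\}<r\ \Longrightarrow\ |L_+-L_-|\le2\eta .
\end{equation}
Indeed, one of the $2q$ gaps $g_{i-q},\ldots,g_{i+q-1}$ is then less than $r/q$. As $1/g_j$ is $\alpha$-Lipschitz in $j$, each of these gaps satisfies $1/g_j\ge q/r-2q\alpha\ge q/(2r)$. Using $|g-g'|=gg'|1/g-1/g'|$, we obtain
\begin{align*}
|L_+-L_-|&\le\sum_{l=0}^{q-1}|g_{i+l}-g_{i-1-l}|\\
&\le\frac{4r^2}{q^2}\sum_{l=0}^{q-1}\alpha(2l+1)=2\eta .
\end{align*}
In this situation, $i$ and $i\pm q$ are labels of agents: the shorter side contains only gaps with $|j|\le J$, and the other side has length less than $2r$, so it contains at most one gap with $|j|>J$.

Whenever $\min\{L_+,L_-\}<r$, choose the errors so that
\[
y_{i,i\pm q}=\pm\tfrac12[L_++L_-,\,0]^T .
\]
This is admissible by \eqref{eq:sym}. Set all other errors to zero; the corresponding agents are not seen. Then $Y_i=-Y_i$ for every $i$ and $\theta$. Rotation by $\pi$ shows that an isotropic controller returns $u_i=0$ on any history of such views.

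The points $x_j$ are Lipschitz in $\theta$. Let $\theta$ move from $1/r$ to $\theta^*$ so slowly that $|\dot p_j|\le\bar w$, and set $w_j=\dot p_j$. This is a closed-loop solution that starts with all distances at least $r$ and leaves $\mathcal D_s$. Part (i) follows.

\subsection{A Short-Range Controller}\label{sub:short}

We prove (ii) under the condition
\begin{equation}\label{eq:shortcond}
N\le10^{-5}(r-d_a)/\eta,
\end{equation}
using a reciprocal barrier in the spirit of \cite{Khatib}. Let $d_0=\max\{d_a,r/2\}$, $\rho=r-d_0$ and $\delta=\eta/\rho$. Then $(r-d_a)/2\le\rho\le d_0$, so $N\delta\le2\cdot10^{-5}$. For $h>0$, let
\[
\varphi(h)=(1-h)_+^2/h,\qquad\psi(h)=-\varphi'(h)=(h^{-2}-1)_+ .
\]
Define the regular isotropic controller
\begin{align*}
u_i&=2\bar w\,\hat F_i/\max\{|\hat F_i|,\delta\},\\
\hat F_i&=-\sum_{y\in Y_i}\psi\Big(\max\Big\{\frac{|y|-d_0}{\rho},\frac1{4N}\Big\}\Big)\frac{y}{\max\{|y|,d_0\}}.
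\end{align*}
On the open set where all $h_{ij}=(d_{ij}-d_0)/\rho$, $i\ne j$, are positive, let $V=\sum_{i<j}\varphi(h_{ij})$ and
\[
F_i=-\rho\nabla_{p_i}V=\sum_{j\ne i}\psi(h_{ij})\nu_{ij}.
\]
The set $\{V\le N\}$ is closed, lies in $\mathcal D_s$, and contains all admissible initial states. By Lemma \ref{lem:inv}, it suffices to show that $\dot V<0$ when $V=N$.

Let $V=N$ and $h_*=\min_{i\ne j}h_{ij}$. Since $1/h\le\varphi(h)+2$, we have $h_*\ge1/(2N)\ge2\delta$. The measured value of $h_{ij}$ is thus at least $h_{ij}/2$, and both maxima in $\hat F_i$ are attained by their first arguments. A pair with $h_{ij}>2$ contributes to neither $F_i$ nor $\hat F_i$. By \eqref{eq:unit}, a pair with $h_{ij}\le2$ contributes at most
\[
16\delta h_{ij}^{-3}+2\delta h_{ij}^{-2}\le20\,\delta h_*^{-2}(\varphi(h_{ij})+2)
\]
to $|\hat F_i-F_i|$. Such a pair has $d_{ij}\le3d_0$. Comparing the areas of discs of radii $d_0/2$ and $7d_0/2$ shows that each agent belongs to at most $48$ such pairs. Hence
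\begin{equation}\label{eq:shorterr}
\sum_i|\hat F_i-F_i|\le20\delta h_*^{-2}(2N+96N)=1960N\delta h_*^{-2}.
\end{equation}
At most $24N$ terms of $V$ are nonzero, so $\varphi(h_*)\ge1/24$, which gives $h_*<0.9$. Lemma \ref{lem:force}, applied to a closest pair, yields
\begin{equation}\label{eq:shortsig}
\sum_i|F_i|\ge\psi(h_*)\ge h_*^{-2}/6 .
\end{equation}
Finally, $\hat F_i^Tu_i\ge2\bar w(|\hat F_i|-\delta)$ implies $F_i^Tu_i\ge2\bar w(|F_i|-\delta-2|\hat F_i-F_i|)$. With \eqref{eq:shorterr} and \eqref{eq:shortsig},
\[
-\rho\dot V=\sum_iF_i^T(u_i+w_i)\ge\bar wh_*^{-2}\Big(\frac16-7842N\delta\Big)>0 .
\]
This proves (ii).

\subsection{A Long-Range Controller}\label{sub:long}

Tile the plane by half-open squares of diameter $1$, called cells. The sum $C_1=\sum_{Q'}e^{-\operatorname{dist}(Q,Q')/2}$ over all cells $Q'$ is finite and independent of the cell $Q$. Let $m_0=\lceil8C_1\rceil$, and let $K\ge256$ be a large absolute constant, to be fixed in Section \ref{sub:end}. Until then, the constants $C$ do not depend on $K$. Define
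\[
m=m_0\big\lceil\sqrt{N\eta/d_a}\,\big\rceil,\quad\mu=\min\{1,m^2/N\},\quad\ell=K\Lambda md_a .
\]
The controller will keep $O(m)$ agents in every disc of radius $\ell$. Suppose that
\begin{equation}\label{eq:longcond}
r\ge K\Lambda\ell=K^2\Lambda^2md_a .
\end{equation}
Take $\ell$ as the unit of length, and put $s=1/(256m)$ and $T=\Lambda/m$. Since $\eta/d_a\le\mu$, in these units we have
\begin{equation}\label{eq:par}
\eta\le d_a\le s,\quad m\eta\Lambda\le\frac\mu K,\quad r\ge K\Lambda,\quad m\le m_0N .
\end{equation}

We first describe an ideal feedback $G_i$ that uses all positions exactly. Define $N\times N$ matrices $W$ and $A$, weights $a_{ij}$, and vectors $G_i$ by
\begin{align*}
W_{ij}&=e^{-d_{ij}},& A&=e^{TW}-I,\\
a_{ij}&=A_{ij}W_{ij}/A_{ii},& G_i&=\textstyle\sum_ja_{ij}\nu_{ij}.
\end{align*}
The function $U=\tr e^{TW}$ satisfies $dU=T\tr(e^{TW}dW)$, so
\begin{equation}\label{eq:grad}
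\nabla_{p_i}U=-2TA_{ii}G_i .
\end{equation}

Agent $i$ evaluates the same formula on its own view. With $y_{ii}=0$ and $\chi_j=\min\{1,(r-|y_{ij}|)_+\}$, it forms
\[
\hat W_{jl}=\chi_j\chi_le^{-|y_{ij}-y_{il}|},\qquad\hat A=e^{T\hat W}-I,
\]
and applies $u_i=k\hat G_i$, where $k=K\bar w/\mu$ and
\begin{equation}\label{eq:ctrl}
\hat G_i=-\sum_{j\ne i}\frac{\hat A_{ij}\hat W_{ij}}{\hat A_{ii}}\,\frac{y_{ij}}{\max\{|y_{ij}|,s\}} .
\end{equation}
Unseen agents give zero rows and columns of $\hat W$, and the result does not depend on the labeling, so $u_i$ is a function of $Y_i$. The controller is isotropic. It is regular because the entries of $\hat W$ are bounded Lipschitz functions of the measurements and $\hat A_{ii}\ge T$.

For a set $S$ of agents, let $D_S=\sum_{\{i,j\}\subseteq S}d_{ij}$. We shall prove invariance of the closed set
\[
\Omega=\{p:\ U\le4N^2,\ \ D_S\ge s|S|^3\text{ for }2\le|S|\le m\}.
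\]
On $\Omega$ we have $d_{ij}\ge8s\ge d_a$, so $\Omega\subseteq\mathcal D_s$. Every admissible initial state lies in $\Omega$. Indeed, the row sums of $W$ are then at most $1+Ne^{-r}\le m$, which gives $U\le Ne^\Lambda=2N^2$, and $D_S\ge\binom{|S|}2\ge s|S|^3$ for $2\le|S|\le m$.

\begin{lemma}\label{lem:w}
The matrices $W$ and $A$ are positive semidefinite, and for all $i,j,l$,
\begin{equation}\label{eq:harnack}
A_{il}\le e^{d_{ij}}A_{jl},\quad e^{-2d_{ij}}\le a_{ij}\le1,\quad a_{il}\le e^{4d_{ij}}a_{jl}.
\end{equation}
For $x\in\mathbb R_+^N$, with $x_Q=\sum_{i:p_i\in Q}x_i$,
\begin{equation}\label{eq:cell}
\sum_{i,j}x_ix_je^{-d_{ij}/2}\le C_1\sum_Qx_Q^2\le eC_1x^TWx .
\end{equation}
If $p\in\Omega$, then
\begin{equation}\label{eq:sums}
\|W\|\le2m,\quad\sum_ja_{ij}\le2m,\quad\sum_{j\ne i}\frac{a_{ij}}{d_{ij}}\le768m\Lambda .
\end{equation}
\end{lemma}

\begin{proof}
The function $e^{-|x|}$ has a positive Fourier transform, so $W$, and hence $A$, is positive semidefinite. The triangle inequality gives $W_{il}\le e^{d_{ij}}W_{jl}$. Since $A$ is the product of $W$ and a matrix with nonnegative entries, the same bound holds for $A$. In particular, $e^{-d_{ij}}A_{ii}\le A_{ij}\le e^{d_{ij}}A_{ii}$ and $A_{jj}\le e^{2d_{ij}}A_{ii}$, and \eqref{eq:harnack} follows.

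The first inequality in \eqref{eq:cell} follows by grouping the terms by cells and using $2x_Qx_{Q'}\le x_Q^2+x_{Q'}^2$. The second holds because $W_{ij}\ge e^{-1}$ within a cell.

On $\Omega$, $e^{T\|W\|}\le U\le e^{2\Lambda}$, so $\|W\|\le2m$. Then $2mA-AW$ is positive semidefinite, and $\sum_ja_{ij}=(AW)_{ii}/A_{ii}\le2m$. Let $\delta_q$ be the distance from agent $i$ to its $q$th nearest neighbor. For $q<m$, let $S$ consist of $i$ and its $q$ nearest neighbors. By the triangle inequality, $s(q+1)^3\le D_S\le q^2\delta_q$, so $\delta_q\ge s(q+1)$. For $q\ge m$, it follows that $\delta_q\ge sm$. Therefore
\[
\sum_{j\ne i}\frac{a_{ij}}{d_{ij}}\le\sum_{q=1}^{N-1}\frac1{s(q+1)}+\frac{2m}{sm}\le768m\Lambda .\qedhere
\]
\end{proof}

The next lemma accounts for both the finite range and the measurement errors. It is proved in Appendix \ref{app:loc}.

\begin{lemma}\label{lem:loc}
If $K$ is sufficiently large, then $|\hat G_i-G_i|\le C\mu/K$ for all $p\in\Omega$ and all admissible errors.
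\end{lemma}

Since $|w_i|/k\le\mu/K$, on $\Omega$ the closed-loop system takes the form
\begin{equation}\label{eq:cl}
\dot p_i=k(G_i+\xi_i),\qquad|\xi_i|\le\bar\xi:=C\mu/K .
\end{equation}

\subsection{The Spectral Barrier}

Let $p\in\Omega$ and $U=4N^2$, so that $\tr A=4N^2-N$. The eigenvalues of $W$ that do not exceed $m$ contribute at most $N(2N-1)\le\frac12\tr A$ to $\tr A$. Hence $\tr(AW)\ge\frac m2\tr A$.

Let $n_Q$ be the number of agents in the cell $Q$, and let $A_Q=\sum_{i:p_i\in Q}A_{ii}$. Using $A_{ij}\le\sqrt{A_{ii}A_{jj}}$, then \eqref{eq:cell} with $x_i=\sqrt{A_{ii}}$, and then the Cauchy--Schwarz inequality, we obtain
\[
\frac m2\tr A\le\sum_{i,j}A_{ij}W_{ij}\le C_1\sum_Qn_QA_Q .
\]
The cells with $n_Q<m/(4C_1)$ contribute at most $\frac m4\tr A$ to the right-hand side. Since $\sum_Qn_Q=N$, some cell $Q$ satisfies
\[
n_Q\ge\frac m{4C_1}\ge2,\qquad A_Q\ge\frac m{4C_1N}\tr A .
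\]
For agents $i,j,l$ in this cell, \eqref{eq:harnack} gives $A_{jl}W_{jl}\ge e^{-3}A_{ii}$, and averaging over $i$ gives $A_{jl}W_{jl}\ge e^{-3}A_Q/n_Q$. Apply Lemma \ref{lem:force} with $\phi_{jl}=A_{jl}W_{jl}$ and with $S$ the set of agents in $Q$. This yields
\[
\Sigma:=\sum_iA_{ii}|G_i|\ge\frac{n_QA_Q}{4e^3}\ge c_1\mu\tr A,\quad c_1=\frac1{64e^3C_1^2}.
\]
By the Cauchy--Schwarz inequality, $\sum_iA_{ii}|G_i|^2\ge\Sigma^2/\tr A\ge c_1\mu\Sigma$. With \eqref{eq:grad} and \eqref{eq:cl}, we conclude that
\begin{equation}\label{eq:Udot}
\dot U\le-2Tk\,\Sigma\,(c_1\mu-\bar\xi).
\end{equation}

\subsection{The Subset Barriers}

Let $p\in\Omega$ and $D_S=sn^3$, where $2\le n=|S|\le m$. We first show that $S$ has small diameter. If $n\ge3$ and $i\in S$, the constraint for $S\setminus\{i\}$ gives
\[
\sum_{l\in S}d_{il}=D_S-D_{S\setminus\{i\}}\le s(n^3-(n-1)^3)\le3sn^2 .
\]
If $n=2$, this sum equals $8s$, which is also at most $3sn^2$. Thus, for $i,j\in S$,
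\[
d_{ij}\le\frac1n\sum_{l\in S}(d_{il}+d_{jl})\le6sn<\frac14,
\]
and $a_{ij}\ge1/2$ by \eqref{eq:harnack}.

The last inequality in \eqref{eq:harnack} implies $|a_{il}-a_{jl}|\le4d_{ij}(a_{il}+a_{jl})$ for every $l$. Using $b_{ijl}\ge0$ and \eqref{eq:sums}, we find, for distinct $i,j\in S$,
\begin{align*}
\nu_{ij}^T(G_i-G_j)&=\sum_{l=1}^Na_{il}b_{ijl}+\sum_{l=1}^N(a_{il}-a_{jl})\nu_{ij}^T\nu_{jl}\\
&\ge\frac12\sum_{l\in S}b_{ijl}-16md_{ij}.
\end{align*}
Sum this over the pairs in $S$. By \eqref{eq:triple}, \eqref{eq:cl} and $16ms=1/16$,
\begin{equation}\label{eq:Ddot}
\dot D_S\ge k\Big(\frac{n^3}8-\frac{n^3}{16}-n^2\bar\xi\Big)\ge kn^2\Big(\frac18-\bar\xi\Big).
\end{equation}

\subsection{Completion of the Proof}\label{sub:end}

Fix $K$ so large that Lemma \ref{lem:loc} applies and $\bar\xi<\mu\min\{c_1,1/8\}$. By \eqref{eq:Udot}, \eqref{eq:Ddot} and Lemma \ref{lem:inv}, the set $\Omega$ is invariant. Hence the controller \eqref{eq:ctrl} is safe under \eqref{eq:longcond}. On $\Omega$,
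\[
|u_i|\le k(2m+1)\le3K\bar w\max\{m,N/m\}\le C\bar w\sqrt{Nd_a/\eta}.
\]

Return to the original units. Let $K'=2m_0K^2$ and $c=10^{-5}/K'^2$, and suppose that $N\Lambda^4\le cN_c$. Then $\Lambda^2\sqrt{N\eta d_a}\le r/K'$. If also $\Lambda^2d_a\le r/K'$, then
\[
K^2\Lambda^2md_a\le\tfrac12K'\Lambda^2\big(d_a+\sqrt{N\eta d_a}\big)\le r,
\]
which is \eqref{eq:longcond}. Otherwise $r/d_a<K'\Lambda^2$, so $N\le cK'(r-d_a)/\eta$. Then \eqref{eq:shortcond} holds, and the controller of Section \ref{sub:short} is safe. This proves (iii) and completes the proof of Theorem \ref{thm}.

\section{Applications to Exact Sensing and to Communicating Agents}\label{sec:app}

\subsection{The Gain Needed with Exact Measurements}

With exact measurements, as in \cite{WLJ}, the same obstruction forces a large gain.

\begin{proposition}
Consider a memoryless, time-invariant isotropic controller such that $|u_i(y)-u_i(y')|\le L\max_j|y_{ij}-y'_{ij}|$ whenever all $|y_{ij}|$ and $|y'_{ij}|$, $j\neq i$, are at least $d_a/2$. Suppose that $N$ is so large that $\eta=8r(r-d_a)/(Nd_a)$ satisfies Assumption \ref{ass}. If the controller is safe with exact measurements, then
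\[
L\ge\frac{\bar wNd_a}{8r(r-d_a)}.
\]
\end{proposition}

\begin{proof}
For this $\eta$ we have $N=8N_c$. Use the motion of Section \ref{sub:chain}, stopped when $d_a/2\le g_0<d_a$. The exact measurements are within $\eta$ of measurements that give a symmetric view, so $|u_i|\le L\eta$. If $L\eta<\bar w$, then $w_i=\dot p_i-u_i$ is admissible for a sufficiently slow motion, and the controller is not safe.
\end{proof}

\subsection{Sharing the Measurements}

A \emph{cooperative controller} computes all inputs deterministically from the histories of all reported $y_{ij}$, together with their indices. We impose two symmetries. First, relabeling the agents relabels the inputs. Second, if the reports of each agent $j$ are rotated by a constant rotation $R_j$, then each $u_j$ is rotated by $R_j$. This models unlimited instantaneous communication among anonymous agents without a reference direction.

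\begin{proposition}\label{prop:ring}
Under Assumption \ref{ass}, no cooperative controller is safe if $N\ge5r^2/(\eta d_a)$.
\end{proposition}

\begin{proof}
Place the agents, indexed modulo $N$, on a regular polygon. Shrink it radially, with speed at most $\bar w$, from side $r$ to side $0.99d_a$. Its circumradius satisfies
\[
\varrho\ge\frac{0.99Nd_a}{2\pi}\ge\frac{\pi r^2}{4\eta}>r .
\]
Let $\tau_j$ be the unit tangent to the circumcircle at $p_j$, in the direction of increasing index. It is constant in time. For $0<|q|<N/2$ with $d_{j,j+q}<r$, let $y_{j,j+q}=\operatorname{sgn}(q)\,d_{j,j+q}\tau_j$, and let all other errors be zero. The chord and the tangent form an angle of at most $\arcsin(r/(2\varrho))\le\pi r/(4\varrho)$, so the error is at most $\pi r^2/(4\varrho)\le\eta$.

Fix $i$. Relabel the agents by $j\mapsto2i-j$, and then rotate the reports of agent $j$ by the rotation $R_j$ with $R_j\tau_{2i-j}=-\tau_j$. The history of all reports is unchanged. The label $i$ is fixed and $R_i=-I$, so $u_i=-u_i$. Thus all inputs vanish, and the motion is a closed-loop solution with $w_i=\dot p_i$.
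\end{proof}

For $r\ge2d_a$, the threshold in Proposition \ref{prop:ring} is at most $10N_c$. In this regime, communication can improve on Theorem \ref{thm}(iii) by at most a polylogarithmic factor.

\section{Conclusion}\label{sec:con}

For disturbed planar single integrators without obstacles that start out of each other's range, and under Assumption \ref{ass}, the largest swarm that an isotropic controller can keep safe has $r(r-d_a)/(\eta d_a)$ agents, up to logarithms. The order is exact when $r/d_a$ is bounded. For long ranges, we have not determined whether the logarithms can be removed, whether a speed $O(\bar w)$ suffices, or whether the unweighted half-spring attains the same law.

\appendices

\section{Proof of Lemma \ref{lem:loc}}\label{app:loc}

Fix $i$ and $p\in\Omega$. We expand the exponentials in closed walks and control long walks by an exponential weight, as in the Combes--Thomas method \cite{CT}. A closed walk with $q$ steps is a sequence $i=j_0,j_1,\ldots,j_q=i$, with repetitions allowed. Its true and measured weights are
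\[
\omega=\prod_{l=1}^qW_{j_{l-1}j_l},\qquad\hat\omega=\prod_{l=1}^q\hat W_{j_{l-1}j_l}.
\]
Since $|y_{ij}-y_{il}|$ differs from $d_{jl}$ by at most $2\eta$, we have $0\le\hat\omega\le e^{2q\eta}\omega$. If the walk stays within distance $r-2$ of $p_i$, then all its factors $\chi_j$ equal $1$, and $\hat\omega\ge e^{-2q\eta}\omega$. Otherwise its Euclidean length exceeds $2(r-2)$, and $\omega\le e^{2-r}\sqrt\omega$. In both cases,
\[
|\hat\omega-\omega|\le(e^{2q\eta}-1)\omega+e^{2-r}\sqrt\omega .
\]
The norm of the nonnegative symmetric matrix $(e^{-d_{jl}/2})$ is attained at a nonnegative vector. By \eqref{eq:cell} and \eqref{eq:sums}, it is at most $C_2m$, where $C_2=2eC_1$. Hence the sum $E_q$ of $|\hat\omega-\omega|$ over all closed walks with $q$ steps satisfies
\[
E_q\le(e^{2q\eta}-1)(W^q)_{ii}+e^{2-r}(C_2m)^q .
\]
Let $B_q$ be the right-hand side with $2q\eta$ replaced by $4q\eta$. Since $W$ is positive semidefinite, $(W^{q+1})_{ii}\le2m(W^q)_{ii}$. Thus $E_q\le B_q$ and $E_{q+1}\le C_2mB_q$ for $q\ge1$. With $\Delta=\sum_{q\ge1}T^qB_q/q!$, we obtain
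\begin{align}
|\hat A_{ii}-A_{ii}|&\le\sum_{q\ge1}\frac{T^q}{q!}E_q\le\Delta,\label{eq:den}\\
\sum_j|\hat A_{ij}\hat W_{ij}-A_{ij}W_{ij}|&\le\sum_{q\ge1}\frac{T^q}{q!}E_{q+1}\le C_2m\Delta .\label{eq:num}
\end{align}

Summing the series gives
\[
\Delta\le\big(\exp(e^{4\eta}TW)-\exp(TW)\big)_{ii}+e^{2-r+C_2\Lambda}.
\]
The spectrum of $TW$ lies in $[0,2\Lambda]$. For $x$ in this interval, the bounds $\eta\Lambda\le1$ and $xe^x\le(1+x)(e^x-1)$ give
\[
\exp(e^{4\eta}x)-e^x\le C\eta xe^x\le C\eta\Lambda(e^x-1).
\]
By the spectral theorem, the first term in the bound for $\Delta$ is at most $C\eta\Lambda A_{ii}$. Since $A_{ii}\ge T\ge1/m$,
\[
m\Delta/A_{ii}\le C\big(m\eta\Lambda+m^2e^{C_2\Lambda-r}\big).
\]
By \eqref{eq:par}, $m^2/\mu=\max\{m^2,N\}\le m_0^2e^{2\Lambda}$, and so
\[
m^2e^{C_2\Lambda-r}\le\mu m_0^2e^{(C_2+2-K)\Lambda}\le\mu/K
\]
for large $K$. Therefore $m\Delta/A_{ii}\le C\mu/K$. In particular, $\hat A_{ii}\ge A_{ii}/2$ for large $K$. With $\hat a_{ij}=\hat A_{ij}\hat W_{ij}/\hat A_{ii}$, the bounds \eqref{eq:den}, \eqref{eq:num} and \eqref{eq:sums} yield
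\[
\sum_j|\hat a_{ij}-a_{ij}|\le\frac{(C_2m+2m)\Delta}{\hat A_{ii}}\le\frac{C\mu}K .
\]
Finally, $|y_{ij}|\ge8s-\eta>s$ for $j\ne i$. By \eqref{eq:unit}, \eqref{eq:sums} and \eqref{eq:par},
\[
|\hat G_i-G_i|\le\sum_j|\hat a_{ij}-a_{ij}|+2\eta\sum_{j\ne i}\frac{a_{ij}}{d_{ij}}\le\frac{C\mu}K .
\]

\section{Proof of Proposition \ref{prop:hs}}\label{app:hs}

(a) Let $\Phi(x)=(r-|x|)_+x/|x|$ for $x\ne0$. The map $\Phi(x)+x=\max\{r,|x|\}x/|x|$ is the gradient of a convex function, and is therefore monotone. Hence, for $l\ne i,j$,
\[
\nu_{ij}^T\big(\Phi(p_i-p_l)-\Phi(p_j-p_l)\big)\ge-d_{ij}.
\]
If $p\in\mathcal D_s$ and $d_{ij}=d_a$, it follows that
\[
\dot d_{ij}\ge k_s\big(2(r-d_a)-(N-2)d_a\big)-2\bar w>0,
\]
and Lemma \ref{lem:inv} applies.

(b) Place agents $1,\ldots,N$ on a line with spacing $d_a$, and let $q=\lceil r/d_a\rceil$. Agents $q$ and $q+1$ each see exactly $q-1$ agents on either side, so they apply the same input. Let constant disturbances of norm $\bar w$ push them toward each other. By continuity of the feedback, $\dot d_{q,q+1}(0)=-2\bar w<0$, and the solution leaves $\mathcal D_s$.

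\end{document}
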